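\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Uniform Error Bounds of Oracle Width for Gaussian Process Regression with an Unknown Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform error bounds turn a Gaussian process model into a safety guarantee, but they presuppose that the covariance kernel is known. We determine, up to logarithmic factors, what can be certified when it is not. The kernel may be any Lipschitz stationary kernel, any analytic kernel, or any sum or product of these, and only crude bounds on it are given. From $N$ noisy measurements of one sample function, we compute a model and a uniform error bound that is valid at finite $N$. For large $N$, its width is within a polylogarithmic factor of $\sigma_N^*$, the smallest maximal posterior standard deviation attainable with the true kernel and optimally placed inputs. Clustered measurements are essential. If well-spread inputs in dimension $d\geq2$ are measured at most $r$ times each, the best certifiable accuracy is of order $\sigma_N^*+(Nr)^{-1/4}$, at every individual kernel. If nothing but Lipschitz continuity of the kernel is assumed, no certificate is narrower than $N^{-1/(2d+2)}$ in order. The bound applies to any learned model and yields tracking guarantees that do not depend on correct hyperparameters.
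\end{abstract}

\section{Introduction}

Safety proofs for learning-based controllers start from a bound on the model error that holds on the whole state space. When the unknown function $f$ is a sample from a Gaussian process (GP), \citet{L19,L21} give such a bound: the posterior standard deviation, multiplied by a logarithmic factor, plus a negligible term. Lipschitz constants enter only through the logarithm, so very rough values suffice. The kernel, however, must be exactly right. It fixes the smoothness of $f$, and with it the rate at which the bound shrinks.

\citet{L21} point out that an engineer usually has a rough idea of the amplitude and slope of $f$, and they use this information to constrain likelihood maximization. They also note that their constraints are only necessary conditions, and the error bound is still violated in part of their simulations. This leaves a basic question. Does crude knowledge suffice for a guarantee as strong as the one available with the true kernel?

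For a fixed function of unknown smoothness, the corresponding answer is negative. A narrow peak can hide between the measurements, so a valid band has the width dictated by the roughest admissible function \citep{Low97,GW08}. We show that the answer is positive for GP samples, over a nonparametric class containing the standard kernels, provided that some inputs are measured repeatedly.

\subsection{Contribution}

Our benchmark is an oracle that knows the kernel and places its $N$ inputs so as to minimize the largest posterior standard deviation. Call this minimum $\sigma_N^*$. The main result, Theorem~\ref{th:main}, is a single procedure that does not know the kernel, measures no input more than $r$ times, and returns a model $\hat f$ and a number $\eta$ such that
\[
\sup_{\x}|f(\x)-\hat f(\x)|\;\leq\;\eta\;\leq\;\operatorname{polylog}(N)\left(\sigma_N^*+\sigma_n(Nr)^{-1/4}\right)
\]
with high probability. Here $\sigma_n^2$ is the noise variance. For large $r$ the last term is negligible, so the oracle accuracy is both attained and certified.

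We then prove two lower bounds, each of which holds at every individual kernel. First, both terms above are necessary for well-spread inputs. On a grid or on uniform random inputs in dimension $d\geq2$, nothing below order $N^{-1/4}$ can be certified, even if $f$ is extremely smooth. Second, if only amplitude and Lipschitz bounds on the kernel are assumed, nothing below order $N^{-1/(2d+2)}$ can be certified. This is the exponent that \citet{L21} derive for grids from Lipschitz continuity. Finally, we transfer the certificate to arbitrary models and to tracking control.

\subsection{Structure of this article}

Section~\ref{sec:back} reviews GP regression and earlier work. Section~\ref{sec:upper} presents the error bound and its construction, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:control} the application to control. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

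\subsection{Notation}

The input space is $\X=[0,1]^d$. Any other box is reduced to it by an affine change of each coordinate. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. For functions on $\X$, $\|\cdot\|_\infty$ is the supremum norm, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\X)$. We write $t_+=\max\{t,0\}$ and denote the $i$-th unit vector by $\bm{1}_i$.

\section{Related Work and Background}\label{sec:back}

\subsection{Gaussian Process Regression}

Let $f\sim\mathcal{GP}(0,k)$ and $y^{(i)}=f(\x^{(i)})+\epsilon^{(i)}$ for $i=1,\ldots,N$, with independent $\mathcal N(0,\sigma_n^2)$ noise. Given the data, $f(\x)$ is Gaussian with variance
\begin{equation}\label{eq:var}
\sigma_N^2(\x)=k(\x,\x)-\bm k_N^T(\x)(\bm K_N+\sigma_n^2\bm I)^{-1}\bm k_N(\x),
\end{equation}
where $\bm K_N$ is the Gram matrix and $\bm k_N(\x)$ has entries $k(\x,\x^{(i)})$ \citep{RW06}. The \emph{oracle accuracy} is
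\[
\sigma_N^*=\min_{\x^{(1)},\ldots,\x^{(N)}\in\X}\ \max_{\x\in\X}\ \sigma_N(\x).
\]
Sampling at the point of largest variance shows that $(\sigma_N^*)^2$ is at most of the order of the maximal information gain divided by $N$. Up to logarithms, $\sigma_N^*$ is therefore at most $N^{-1/2}$ for the squared exponential kernel and $N^{-\nu/(2\nu+d)}$ for a Mat\'ern kernel of smoothness $\nu>1/2$ \citep{S12,V21}.

\subsection{Error Bounds with Uncertain Kernels}

Bayesian error bounds take the kernel as given \citep{S12,L19,L21,L23}. Frequentist bounds need a kernel and a bound on the norm of $f$ in its reproducing kernel Hilbert space \citep{S12,T26}. Several works allow misspecification. \citet{F21} assume a known bound on the distance between the true and the working kernel. \citet{W20} treat noise-free data with a working kernel that is no smoother than the true one.

The closest work in purpose is that of \citet{C22}. They assume a known kernel family and a known hyperprior on the lengthscales. Their rigorous scaling factor contains the norm of the output vector, which grows like $\sqrt N$. Recent analyses of maximum likelihood also concern fixed parametric families \citep{Q26,PK26}, and likelihood tuning is known to give overconfident credible sets in some settings \citep{HS21}. None of these results gives a computable bound that competes with the true posterior standard deviation over a nonparametric class of kernels.

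\subsection{Adaptive Confidence Sets and Universal Sampling}

The impossibility of adaptive confidence bands for fixed functions can be circumvented by assuming self-similarity \citep{GN10,B12}. This requires one smoothness exponent to describe the function across scales. We need no such exponent: the spectrum may have gaps, isolated lines or arbitrary anisotropy. For confidence balls in the mean square sense, the limit $N^{-1/4}$ is classical \citep{Li89}, as is the estimation of the risk on held-out data \citep{RV06}. The value of repeated observations for confidence sets has been noted in matrix completion \citep{CKLN18}. Our lower bounds follow the testing arguments of this literature.

\citet{A19} found one sampling density on an interval, concentrated near the endpoints, that is nearly optimal for all stationary kernels. Their reconstruction uses the kernel. \citet{MM20} extend this to the selection of a kernel from a finite or parametric family. Both works bound the mean square error, and neither produces a certificate from the data. Our design has a similar concentration near the boundary.

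\section{Uniform Error Bound without Knowledge of the Kernel}\label{sec:upper}

We first specify the prior knowledge and state the bound. We then describe its construction and its asymptotic behavior.

\subsection{Admissible Kernels}

The roughness of $f$ is governed by the behavior of $k(\x,\x')$ when the two arguments move apart. We leave this behavior essentially free, and restrict only what happens when both arguments move together.

\begin{definition}\label{def:class}
For $B>0$ and $R\geq1$, let $\K(B,R)$ be the set of kernels on $\X$ such that
\begin{equation}\label{eq:K1}
k(\x,\x)\leq B^2,\qquad k(\x,\x)+k(\x',\x')-2k(\x,\x')\leq B^2\|\x-\x'\|
\end{equation}
for all $\x,\x'\in\X$, and such that
\begin{equation}\label{eq:K2}
\left|\frac{\mathrm d^q}{\mathrm dt^q}\,k(\x+t\bm 1_i,\x'+t\bm 1_i)\Big|_{t=0}\right|\leq B^2\,q!\,R^q
\end{equation}
for all interior points $\x,\x'$, all $i\leq d$ and all $q\geq1$. The set of kernels that satisfy \eqref{eq:K1}, with no further condition, is denoted by $\K(B,\infty)$.
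\end{definition}

Condition \eqref{eq:K1} holds for every Lipschitz kernel when $B$ is large enough. For a stationary kernel, the left side of \eqref{eq:K2} vanishes. Thus $R=1$ covers all Lipschitz stationary kernels, including squared exponential, periodic, spectral mixture and Mat\'ern kernels with $\nu\geq1/2$. By Cauchy's estimates, every kernel that is real analytic near $\X\times\X$ is admissible for some $B$ and $R$. This includes polynomial kernels and the arcsine neural network kernel. Sums of admissible kernels are admissible, and so are products by Leibniz' rule. In particular, the local amplitude and the mixture of lengthscales may vary over $\X$.

\begin{assumption}\label{ass}
The function $f$ is a continuous sample from $\mathcal{GP}(0,k)$ for an unknown $k\in\K(B,R)$. The measurement noise is i.i.d.\ $\mathcal N(0,\sigma_n^2)$ and independent of $f$. The numbers $B\geq\sigma_n>0$ and $R\geq1$ are known.
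\end{assumption}

A \emph{design} is a list of at most $N$ inputs in $\X$, with repetitions allowed. It may be random, but is independent of $f$ and the noise. Its distinct inputs are called \emph{sites}. Probabilities refer to the joint law of $f$, the design and the noise.

\subsection{Error Bound of Oracle Width}

\begin{theorem}\label{th:main}
There is a constant $C_d\geq1$, depending only on $d$, with the following property. Let $\delta\in(0,1)$ and
\[
L=C_d\,R^d\log^{2d+3}\!\left(\frac{\ee NB}{\sigma_n\delta}\right),
\]
and suppose that the integers $N$ and $r$ satisfy $N\geq L^2$ and $1\leq r\leq N/L$. The procedure of Section~\ref{sec:constr} uses a design that measures no site more than $r$ times. Without using $k$, it returns a continuous function $\hat f$ and a number $\eta$. Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|f-\hat f\|_\infty\;\leq\;\eta\;\leq\;L\left(\sigma_{N'}^*+\frac{\sigma_n}{(Nr)^{1/4}}\right),
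\end{equation}
where $N'=N$ if $\sigma_N^*\leq\sigma_n/L$, and $N'=\lfloor N/L^2\rfloor$ otherwise. For $r=\lfloor N/L\rfloor$, the right side can be replaced by $L(\sigma_{N'}^*+\sigma_nN^{-1/2})$.
\end{theorem}

The first inequality is the certificate: $\eta$ is computed from the data and can be used in a safety proof. The second compares it with the oracle. The term $\sigma_nN^{-1/2}$ is harmless, since it is at most $\sqrt2\,\sigma_N^*$ once $N\max_{\x}k(\x,\x)\geq\sigma_n^2$, see Lemma~\ref{lem:rank}. For fixed $k$, $B$, $R$ and $\delta$, we have $N'=N$ for all large $N$. The other case covers nearly noise-free data, where we compete with an oracle that has fewer measurements by a polylogarithmic factor.

The bound $B$ on amplitude and roughness appears only in the logarithm. It may be too large by any power of $N$ at the cost of a constant factor. For stationary kernels, it is the only information about $k$ that is needed.

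\subsection{Construction of the Model and the Bound}\label{sec:constr}

The task is to exclude a narrow error peak that no measurement has hit. We show that such peaks are improbable for one particular approximation of $f$. Multiply $f$ by a cutoff, expand it in trigonometric functions, and shrink the coefficients. The coefficients of the remainder are odd functions of Gaussian variables. By \eqref{eq:K2}, each of these variables is almost independent of all but polylogarithmically many others. The remainder therefore behaves like a trigonometric sum with random signs, whose maximum is not much larger than its root mean square. The latter can be measured on validation data.

This combines thresholding \citep{DJ94} with the random sign argument of \citet{SZ54} and the coloring of dependency graphs \citep{J04}. The sign argument applies to the true coefficients, whereas only noisy ones are available. We therefore estimate the shrunken true coefficients almost without bias, by a Taylor expansion with independent batches as used in functional estimation \citep{KL23}.

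\paragraph{Parameters.} Rescale the outputs so that $\sigma_n=1$. With a sufficiently large constant $c_d$ depending only on $d$, set
\begin{gather*}
\Lambda=\lceil\log(c_dNB/\delta)\rceil,\qquad m=100d^2\Lambda,\qquad M=\lceil\ee^{20\Lambda}\rceil,\qquad \kappa=3\sqrt{m(17mR)^d},\\
n=\left\lfloor\frac{N}{(2m)^{d+1}(m+1)}\right\rfloor,\qquad n_v=\left\lfloor\frac{N}{(2m)^{d+1}r}\right\rfloor,\qquad \xi=\frac3r\sqrt{\frac m{n_v}}.
\end{gather*}

\paragraph{Design.} List the $2m$ intervals $[0,2^{-i}]$ and $[1-2^{-i},1]$ for $i=0,\ldots,m-1$. Their $d$-fold products give a list of $(2m)^d$ boxes. The \emph{core} of a box is the concentric box with half the edge lengths. For each box and each $s\in\{0,\ldots,m-1\}$, draw $m+1$ batches of $n$ sites, measured once each, and $n_v$ validation sites, measured $r$ times each. All sites are independent and uniform in their box. This uses at most $N$ measurements.

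\paragraph{Cutoff, basis and shrinkage.} Each box is processed separately, after mapping it affinely onto $[0,1]^d$. Let $w_1$ be the indicator of $[\frac18,\frac78]$, convolved $m$ times with the uniform density on $[-\frac1{8m},\frac1{8m}]$. The cutoff $w(\x)=\prod_iw_1(x_i)$ takes values in $[0,1]$, equals $1$ on the core and vanishes outside the box. We estimate $g=wf$ in the orthonormal basis
\[
\varphi_j(\x)=\cos(2\pi j^T\x)+\sin(2\pi j^T\x),\qquad j\in\mathbb Z^d,
\]
restricted to $\J=\{j:\|j\|_\infty\leq M\}$. Let $T$ be the soft threshold $t\mapsto\operatorname{sign}(t)(|t|-m-2)_+$, convolved $m$ times with the uniform density on $[-1,1]$.

\paragraph{Round $s$.} The round receives a preliminary estimate $h$ of $g$ and uses the threshold $\lambda=\lambda_s=12\cdot2^s\sqrt{m/n}$. From the batches $l=0,\ldots,m$, compute
\begin{align}
Y_j^l&=\frac1\lambda\Big(\langle h,\varphi_j\rangle+\frac1n\sum_{(\x,y)\text{ in batch }l}\big(w(\x)y-h(\x)\big)\varphi_j(\x)\Big),\nonumber\\
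\hat g&=\lambda\sum_{j\in\J}\varphi_j\sum_{q=0}^m\frac{T^{(q)}(Y_j^0)}{q!}\prod_{l=1}^q(Y_j^l-Y_j^0).\label{eq:ghat}
\end{align}
Let $\hat D$ be the number of $j\in\J$ with $|Y_j^0|>2$, and put $\zeta=\lambda(3\hat D^{1/2}+1)$. With $\bar y_i$ the average measurement at the validation site $\z_i$, compute
\begin{equation}\label{eq:cert}
\hat V=\frac1{n_v}\sum_{i=1}^{n_v}\Big[\big(w(\z_i)\bar y_i-\hat g(\z_i)\big)^2-\frac{w(\z_i)^2}r\Big],\qquad
\hat\eta=\kappa\Big(2\sqrt{(\hat V+\xi)_+}+6\zeta\Big).
\end{equation}
The round returns $(h',\eta')=(\hat g,\hat\eta)$ if $\hat\eta\leq2^s$, and $(h',\eta')=(h,2^s)$ otherwise.

\paragraph{Iteration and assembly.} Start with $s=m-1$ and $h=0$. If $s\geq1$ and round $s$ returns $\eta'\leq2^{s-1}$, pass $h'$ to round $s-1$. Otherwise stop, and take $(h',\eta')$ as the result for this box. The iteration removes the influence of the amplitude of $f$ on the threshold.

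The interiors of the cores cover $\X_0=[2^{-m},1-2^{-m}]^d$. On $\X_0$, define $\hat f$ by combining the results with a continuous partition of unity subordinate to the cores. Outside $\X_0$, use the value at the nearest point of $\X_0$. Finally, let $\eta$ be $\ee^{-\Lambda}$ plus the largest $\eta'$ of all boxes.

\begin{remark}
For fixed $d$, the number of coefficients is polynomial in $NB/(\sigma_n\delta)$, but the exponent is large. Neither the constants nor the power of the logarithm in $L$ are optimized. Theorem~\ref{th:main} determines what the data can certify. We do not claim that the procedure is practical as stated.
\end{remark}

\subsection{Analysis of Asymptotic Behavior}

Letting $B$ and $R$ grow with $N$ removes all numerical knowledge about the kernel.

\begin{corollary}\label{cor:asym}
For each large $N$, apply the procedure with $B=\sigma_nN$, $R=\log N$, $\delta=N^{-2}$ and $r=\lfloor N/L\rfloor$, and call the result $(\hat f_N,\eta_N)$. Let $f\sim\mathcal{GP}(0,k)$, where $k\neq0$ belongs to $\K(B_0,R_0)$ for some finite $B_0,R_0$. Then, almost surely, for all large $N$,
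\[
\|f-\hat f_N\|_\infty\leq\eta_N\leq C\,\sigma_N^*\log^{3d+3}N,
\]
where $C$ depends only on $d$.
\end{corollary}

Up to logarithms, the same procedure thus certifies $N^{-1/2}$ for a squared exponential sample and $N^{-\nu/(2\nu+d)}$ for a Mat\'ern sample, without being told that these families exist.

\section{Limits of the Certifiable Accuracy}\label{sec:lower}

A pair $(\hat f,\eta)$ computed from the data is called \emph{valid} on a class of kernels if $P(\|f-\hat f\|_\infty\leq\eta)\geq1-\delta$ for every kernel in the class. State-dependent bounds are included by taking their supremum. We now show that no valid pair substantially improves on Theorem~\ref{th:main}.

\subsection{Necessity of Clustered Measurements}

\citet{L21} control the posterior variance by the number of training inputs near the test point. With an unknown kernel, a related count matters as well: the number of inputs near each other. We weight it by $a(\x)=\prod_i4x_i(1-x_i)\in[0,1]$, which discounts inputs near the boundary.

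\begin{definition}\label{def:spread}
For $r\geq1$, a design is \emph{$r$-spread} if $E[\Pi]\leq2^{d+1}Nr$, where
\[
\Pi=\sum_{i,i'}a(\x^{(i)})^2a(\x^{(i')})^2\,\mathbf 1\big\{\|\x^{(i)}-\x^{(i')}\|_\infty<(Nr)^{-1/2}\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:spread}
Let $d\geq2$. A uniform grid of $N$ points and $N$ independent uniform inputs are $1$-spread. The design of Theorem~\ref{th:main} is $r$-spread.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $B\geq\sigma_n$, and let $(\hat f,\eta)$ be computed from an $r$-spread design and valid on $\K(B,R)$. For every $k\in\K(B/2,R)$, with probability at least $7/8-\delta$,
\[
\eta\geq c\left(\sigma_N^*+\frac{\sigma_n}{(Nr)^{1/4}}\right),
\]
where $c>0$ depends only on $d$. The bound $\eta\geq\sigma_N^*/8$ holds with the same probability for every design, even if $k$ is known.
\end{theorem}

For $d\geq2$ and $\sigma_N^*\leq\sigma_n/L$, Theorems~\ref{th:main} and~\ref{th:lower} match up to a factor of order $L$. The second term arises because a weak component with a short lengthscale looks like measurement noise. Only close pairs of inputs can tell the two apart.

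This has a consequence for data collection. For the squared exponential kernel, and for Mat\'ern kernels with $\nu>d/2$, the oracle accuracy is polynomially smaller than $N^{-1/4}$. A grid then limits the guarantee, however accurate the model may be. Spending part of the budget on polylogarithmically many sites removes the limit. For grids and uniform inputs, the proof also works with $a\equiv1$, so the limit persists when the kernel is known to be stationary.

\subsection{Insufficiency of Lipschitz Continuity}

The next result shows that \eqref{eq:K2} cannot simply be dropped.

\begin{theorem}\label{th:lip}
Let $B\geq\sigma_n$, and let $(\hat f,\eta)$ be computed from any design and valid on $\K(B,\infty)$. For every $k\in\K(B/2,\infty)$, with probability at least $7/8-\delta$,
\[
\eta\geq c\,\sigma_nN^{-1/(2d+2)},
\]
where $c>0$ is an absolute constant.
\end{theorem}

Hence no tuning rule that relies on amplitude and Lipschitz bounds for the kernel alone can justify faster shrinking error bounds, even when the true kernel is smooth. What makes adaptation possible is that the statistics of $f$ do not change abruptly with the location.

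\section{Safety Guarantees for Control with an Unknown Kernel}\label{sec:control}

The controller need not use $\hat f$. Let $\mu$ be any continuous model, for example a GP mean whose hyperparameters were fitted to the same data, and define
\[
\eta_\mu(\x)=\eta+|\mu(\x)-\hat f(\x)|.
\]
Following \citet{L21}, consider the system
\[
\dot x_1=x_2,\quad\ldots,\quad\dot x_{d-1}=x_d,\quad\dot x_d=f(\x)+u.
\]
In this section $\X$ is an arbitrary box, and Assumption~\ref{ass} refers to the rescaled coordinates. For a $d$ times continuously differentiable reference $x_{\rm ref}$, let $\x_{\rm ref}=[x_{\rm ref}\ \dot x_{\rm ref}\ \cdots\ x_{\rm ref}^{(d-1)}]^T$ and $\bm e=\x-\x_{\rm ref}$. The control law $u=-\mu(\x)+x_{\rm ref}^{(d)}-\bm k_c^T\bm e$ gives
\begin{equation}\label{eq:err}
\dot{\bm e}=\bm A\bm e+\bm 1_d\big(f(\x)-\mu(\x)\big).
\end{equation}
The gain $\bm k_c$ is chosen such that the companion matrix $\bm A$ is Hurwitz.

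\begin{corollary}\label{cor:control}
In the setting of Theorem~\ref{th:main}, the following holds with probability at least $1-\delta$, simultaneously for all continuous models $\mu$, references, stabilizing gains and initial states. For all $\x\in\X$,
\begin{equation}\label{eq:anymodel}
|f(\x)-\mu(\x)|\leq\eta_\mu(\x)\leq|f(\x)-\mu(\x)|+2\eta.
\end{equation}
Moreover, let
\[
\bar e(t)=\|\ee^{\bm At}\bm e(0)\|+\|\eta_\mu\|_\infty\int_0^\infty\|\ee^{\bm A\tau}\bm 1_d\|\dd\tau.
\]
If the closed ball of radius $\bar e(t)$ around $\x_{\rm ref}(t)$ lies in the interior of $\X$ for all $t\geq0$, then every closed-loop solution remains in $\X$ and satisfies $\|\bm e(t)\|\leq\bar e(t)$.
\end{corollary}

By \eqref{eq:anymodel}, the error of any model is determined to within $2\eta$ at every state. Poor hyperparameters widen the bound where the model is wrong, but cannot invalidate it. With $\mu=\hat f$ and fixed gains, the certified ultimate tracking error decreases at the rate given in Corollary~\ref{cor:asym}.

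\section{Conclusion}\label{sec:concl}

Over a class that contains all Lipschitz stationary kernels and all analytic kernels, not knowing the kernel costs only a polylogarithmic factor in a uniform error bound. The training data must, however, serve for verification as well as for learning. With well-spread sites measured at most $r$ times in dimension $d\geq2$, the certifiable accuracy is $\sigma_N^*+\sigma_n(Nr)^{-1/4}$ up to logarithms. Our results assume that the inputs can be chosen in advance. Data gathered in closed loop, the optimal power of the logarithm and an efficient implementation remain open.

\appendix

\section{Proofs for the Uniform Error Bound}

Throughout the appendices $\sigma_n=1$. In this appendix, $C$ denotes constants that depend only on $d$. The constant $c_d$ is fixed first, so large that $\Lambda$ exceeds all thresholds needed below, which depend only on $d$. The constant $C_d$ is fixed afterwards. Since $m^{d+2}\kappa^2\leq CR^d\Lambda^{2d+3}$, the conditions of Theorem~\ref{th:main} imply, for large $C_d$,
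\begin{equation}\label{eq:sizes}
n\geq m,\qquad n_v\geq24m\kappa^2.
\end{equation}
We also have $N,B\leq\ee^\Lambda$, $|\J|\leq\ee^{21d\Lambda}$, $|\varphi_j|\leq\sqrt2$ and $\lambda_s\geq12\ee^{-\Lambda}$. With $N'$ from Theorem~\ref{th:main}, put
\[
v=(\sigma_{N'}^*)^2,\qquad D=N'\min\{1,2v\},\qquad \Psi(\lambda)=\kappa\sqrt{v+m\lambda^2(D+1)}.
\]
Note that $\Psi(\lambda)\geq\lambda$.

\subsection{Preliminaries}

\paragraph{Concentration.} Each of the following inequalities fails with probability at most $2\ee^{-m}$.
\begin{enumerate}
\item[(I1)] If $X$ is a centered Gaussian variable, or a linear combination of independent uniform signs, then $X^2\leq2m\,E[X^2]$.
\item[(I2)] If $X_1,\ldots,X_n$ are i.i.d.\ with $E|X_1|^q\leq\frac{q!}2\alpha^2\beta^{q-2}$ for all integers $q\geq2$, then $|\frac1n\sum_iX_i-EX_1|\leq\alpha\sqrt{2m/n}+\beta m/n$. This is Bernstein's inequality \citep[Theorem~2.10]{BLM13}.
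\item[(I3)] If $X_1,\ldots,X_n$ are independent standard Gaussian variables and $b_i\in[0,1]$, then $|\frac1n\sum_ib_i(X_i^2-1)|\leq2\sqrt{m/n}+2m/n$ \citep[Lemma~1]{LM00}.
\end{enumerate}

\paragraph{Cutoff and shrinkage.} Convolving a bounded function $G$ with the uniform density on $[-b,b]$ gives a function whose derivative is bounded by $\sup|G|/b$. Hence the weak derivatives of $w_1$ satisfy
\begin{equation}\label{eq:w}
|w_1^{(q)}|\leq(8m)^q,\qquad 0\leq q\leq m.
\end{equation}
For the same reason, $T$ is $m$ times continuously differentiable, $|T^{(q)}|\leq1$ for $1\leq q\leq m$, and $T^{(m)}$ is $1$-Lipschitz. Furthermore, $T$ vanishes on $[-2,2]$. The function $\chi(t)=t-T(t)$ is the corresponding smoothing of the projection onto $[-m-2,m+2]$. It is odd and $1$-Lipschitz, with $|\chi(t)|\leq\min\{|t|,m+2\}$.

\paragraph{Virtual grid.} Choose $\mathbb G\subset[0,1]^d$ such that every point is within $(9dM|\J|^{1/2})^{-1}$ of $\mathbb G$ in the maximum norm. This is possible with $|\mathbb G|\leq\ee^{35d^2\Lambda}$. Since $|\varphi_j(\x)-\varphi_j(\x')|\leq9dM\|\x-\x'\|_\infty$ for $j\in\J$, the Cauchy--Schwarz inequality gives
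\begin{equation}\label{eq:grid}
\|G\|_\infty\leq\max_{\x\in\mathbb G}|G(\x)|+\|G\|_2\qquad\text{for all }G\in\operatorname{span}\{\varphi_j:j\in\J\}.
\end{equation}

\paragraph{Regularity of the sample.} Let $\|f\|_{C^{1/4}}$ be the supremum norm plus the H\"older seminorm of order $1/4$. By \eqref{eq:K1} and the Kolmogorov--Chentsov theorem, $E\|f\|_{C^{1/4}}\leq CB$. By Markov's inequality, the event
\[
\mathcal E=\{\|f\|_{C^{1/4}}\leq\ee^\Lambda\}
\]
has probability at least $1-\delta/2$.

The affine map from $[0,1]^d$ onto one of the boxes does not expand any coordinate. The rescaled restriction of $f$ therefore has its kernel in $\K(B,R)$, and its H\"older norm is at most that of $f$. In Lemmas~\ref{lem:decor}--\ref{lem:round} we fix a box, use its rescaled coordinates, and write
\[
g=wf,\qquad\theta_j=\langle g,\varphi_j\rangle,\qquad g_\lambda=\lambda\sum_{j\in\J}T(\theta_j/\lambda)\varphi_j.
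\]
On $\mathcal E$, the periodic extension of $g$ has H\"older norm at most $Cm\ee^\Lambda$. The sum $\sum_{j\in\J}\theta_j\varphi_j$ is its cubic Fourier partial sum, whose Lebesgue constant is at most $C\log^dM$. Jackson's theorem thus gives, on $\mathcal E$,
\begin{equation}\label{eq:trunc}
\Big\|g-\sum_{j\in\J}\theta_j\varphi_j\Big\|_\infty\leq Cm\ee^\Lambda M^{-1/4}\log^dM\leq\ee^{-\Lambda}.
\end{equation}

\subsection{Structure of the Sample Function}

The first lemma expresses the oracle accuracy as a low-rank approximation.

\begin{lemma}\label{lem:rank}
There are a deterministic space $\mathbb V$ of continuous functions on $\X$ with $\dim\mathbb V\leq D$ and a decomposition $f=f_1+f_2$ such that $f_1\in\mathbb V$ and $E[f_2(\x)^2]\leq2v$ for all $\x\in\X$. Moreover, $(\sigma_N^*)^2\geq\bar k/(1+N\bar k)$ for every $N$, where $\bar k=\max_{\x}k(\x,\x)$.
\end{lemma}

\begin{proof}
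Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and write $k_{\x}=k(\x,\cdot)$. For an optimal design of size $N'$, let $S=\sum_ik_{\x^{(i)}}\otimes k_{\x^{(i)}}$. By \eqref{eq:var} and the matrix inversion lemma,
\[
\sigma_{N'}^2(\x)=\langle k_{\x},(I+S)^{-1}k_{\x}\rangle_{\mathcal H}\leq v.
\]
Let $Q$ be the spectral projection of $S$ for the interval $[1,\infty)$. Its rank is at most $N'$, and also at most
\[
2\tr\big(S(I+S)^{-1}\big)=2\sum_i\sigma_{N'}^2(\x^{(i)})\leq2N'v.
\]
Let $W$ be the linear isometry from $\mathcal H$ into the Gaussian variables with $W(k_{\x})=f(\x)$. If $(\psi_l)$ is an orthonormal basis of $\mathbb V=Q\mathcal H$, then $f_1(\x)=W(Qk_{\x})=\sum_lW(\psi_l)\psi_l(\x)$ belongs to $\mathbb V$. Since $I-Q\preceq2(I+S)^{-1}$, the variance of $f_2(\x)=W((I-Q)k_{\x})$ is at most $2v$. The last claim follows from the same variance formula, because $\|S\|\leq N\bar k$ for any $N$ inputs.
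\end{proof}

Call $j,j'\in\J$ \emph{distant} if $\|j-j'\|_\infty\geq8mR$ and $\|j+j'\|_\infty\geq8mR$. The next lemma is the only place in this appendix where \eqref{eq:K2} is used.

\begin{lemma}\label{lem:decor}
If $j$ and $j'$ are distant, then $|E[\theta_j\theta_{j'}]|\leq2B^2\ee^{-m}$.
\end{lemma}

\begin{proof}
Let $\gamma_j=\int g(\x)\ee^{-2\pi\ii j^T\x}\dd\x$, and let $\Phi_{\bm h}(\z)=w(\z+\bm h)w(\z)k(\z+\bm h,\z)$, extended by zero. Then
\[
E[\gamma_j\overline{\gamma_{j'}}]=\iint\ee^{-2\pi\ii j^T\bm h}\,\Phi_{\bm h}(\z)\,\ee^{-2\pi\ii(j-j')^T\z}\dd\z\dd\bm h,
\]
and the integrand is supported on a set of measure $1$. By \eqref{eq:K2}, \eqref{eq:w}, Leibniz' rule and $q!\leq m^q$ for $q\leq m$,
\[
|\partial_{z_i}^m\Phi_{\bm h}|\leq B^2\sum_{q=0}^m\binom mq(16m)^{m-q}(mR)^q\leq B^2(17mR)^m.
\]
Integrate by parts $m$ times in a coordinate where $|j_i-j_i'|$ is largest. There are no boundary terms, because $w_1$ and its first $m-1$ derivatives vanish at $0$ and $1$. If $\|j-j'\|_\infty\geq8mR$, we obtain
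\[
|E[\gamma_j\overline{\gamma_{j'}}]|\leq B^2\Big(\frac{17}{16\pi}\Big)^m\leq B^2\ee^{-m}.
\]
Since $\theta_j=\frac{1+\ii}2\gamma_j+\frac{1-\ii}2\gamma_{-j}$, the covariance $E[\theta_j\theta_{j'}]$ is a sum of four such terms with coefficients of modulus $1/2$.
\end{proof}

We can now show that the shrinkage remainder has no peaks, and that it is small whenever the oracle accuracy is small.

\begin{lemma}\label{lem:flat}
Fix $\lambda\geq12\ee^{-\Lambda}$. The probability that $\mathcal E$ occurs and one of the following inequalities fails is at most $\ee^{-10\Lambda}$:
\begin{gather}
\|g-g_\lambda\|_\infty\leq\kappa\big(\|g-g_\lambda\|_2+\lambda\big),\label{eq:flat}\\
\|g-g_\lambda\|_2\leq2\Psi(\lambda),\qquad\lambda^2\big|\{j\in\J:|\theta_j|\geq\tfrac32\lambda\}\big|\leq\Psi(\lambda)^2.\label{eq:small}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: exact independence.} Define the symmetric matrix $\bm\Gamma$ on $\J$ as follows. Put $\Gamma_{jj'}=-E[\theta_j\theta_{j'}]$ for distant pairs, $\Gamma_{jj}=2|\J|B^2\ee^{-m}$, and zero elsewhere. By Lemma~\ref{lem:decor} it is diagonally dominant, hence positive semidefinite. For the analysis only, let $\bm\omega\sim\mathcal N(0,\bm\Gamma)$ be independent of $f$, and put $\theta_j'=\theta_j+\omega_j$. These variables are centered and jointly Gaussian, and distant pairs are uncorrelated.

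For each $j$, at most $2(17mR)^d$ indices, including $j$ itself, are not distant from $j$. Greedy coloring therefore splits $\J$ into $p\leq2(17mR)^d$ nonempty classes, in each of which the $\theta_j'$ are independent. By the choice of $\kappa$,
\begin{equation}\label{eq:kappa}
2\sqrt{mp}+1\leq\kappa.
\end{equation}
The perturbation is negligible. Indeed, $\tr\bm\Gamma\leq\lambda^2$ and $E\sum_j|\omega_j|\leq\sqrt2\,|\J|^{3/2}B\ee^{-m/2}\leq\ee^{-17\Lambda}$. Except with probability $\ee^{-15\Lambda}$, we thus have $\sqrt2\sum_j|\omega_j|\leq\ee^{-\Lambda}$. Put
\[
G=\lambda\sum_{j\in\J}\chi(\theta_j'/\lambda)\varphi_j.
\]
Since $\chi$ is $1$-Lipschitz, \eqref{eq:trunc} gives
\begin{equation}\label{eq:G}
\|g-g_\lambda-G\|_\infty\leq2\ee^{-\Lambda}\leq\lambda/2.
\end{equation}

\emph{Step 2: absence of peaks.} Let $G_c$ be the part of $G$ belonging to class $c$. As $\chi$ is odd, the coefficients of $G_c$ are independent and symmetric. Given their absolute values, they carry independent uniform signs. By (I1), $|G_c(\x)|\leq2\sqrt m\|G_c\|_2$ for all classes and all $\x\in\mathbb G$, except with probability $2|\J||\mathbb G|\ee^{-m}$. The $G_c$ are orthogonal, so $\sum_c\|G_c\|_2\leq\sqrt p\,\|G\|_2$. Now \eqref{eq:grid} and \eqref{eq:kappa} give $\|G\|_\infty\leq\kappa\|G\|_2$. Together with \eqref{eq:G}, this proves \eqref{eq:flat}.

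\emph{Step 3: size.} Let $s_j^2=E[(\theta_j')^2]$ and fix a class $c$. By Bessel's inequality, the map $\psi\mapsto(\langle w\psi,\varphi_j\rangle)_{j\in c}$ is a contraction from $L^2$ to Euclidean space. Let $\bm P$ be the orthogonal projection onto the image of the space $\mathbb V$ of Lemma~\ref{lem:rank}, restricted to the box. Then $\bm I-\bm P$ removes the contribution of $f_1$. The covariance matrix of $(\theta'_j)_{j\in c}$ is diagonal, so
\[
\sum_{j\in c}s_j^2(1-P_{jj})=E\big\|(\bm I-\bm P)(\theta_j')_{j\in c}\big\|^2\leq2v+\sum_{j\in c}\Gamma_{jj}.
\]
For $t>0$ we have $\min\{s_j^2,t\}\leq s_j^2(1-P_{jj})+tP_{jj}$, and $\tr\bm P\leq D$. Summing over the classes gives
\[
\sum_{j\in\J}\min\{s_j^2,t\}\leq p(2v+tD)+\lambda^2.
\]
By (I1), $(\theta_j')^2\leq2ms_j^2$ for all $j$, except with probability $2|\J|\ee^{-m}$. Using $(m+2)^2\leq2m^2$, the choice $t=m\lambda^2$ and $4mp\leq\kappa^2$, we obtain
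\[
\sum_{j\in\J}\min\{(\theta_j')^2,(m+2)^2\lambda^2\}\leq2m\big(p(2v+m\lambda^2D)+\lambda^2\big)\leq\Psi(\lambda)^2.
\]
The left side dominates $\|G\|_2^2$, which gives the first part of \eqref{eq:small} by \eqref{eq:G}. The second part follows because $|\theta_j|\geq\frac32\lambda$ implies $|\theta_j'|\geq\lambda$. The three exceptional probabilities sum to at most $\ee^{-10\Lambda}$.
\end{proof}

\subsection{Analysis of One Round}

The next lemma treats $f$ as a fixed function.

\begin{lemma}\label{lem:round}
Let $\lambda=\lambda_s$. Fix a continuous $f$ satisfying \eqref{eq:flat} and \eqref{eq:small}, and a continuous $h$ with $\|g-h\|_\infty\leq2^s$. With probability at least $1-\ee^{-10\Lambda}$ over the data of round $s$, its output satisfies
\[
\|g-h'\|_\infty\leq\eta'\leq50\kappa\big(\Psi(\lambda)+\sqrt\xi\big).
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(\lambda)$ and $t_j=\theta_j/\lambda$. We apply (I1)--(I3) at most $(m+1)|\J|+m|\mathbb G|+3$ times. The total exceptional probability is less than $\ee^{-10\Lambda}$, and we argue outside these exceptions.

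\emph{Step 1: linear statistics.} For a measurement $(\x,y)$ of a batch, $w(\x)y-h(\x)=(g-h)(\x)+w(\x)\epsilon$. Given $\x$, its $q$-th absolute moment is at most $2^{(s+1)q}E|\epsilon|^q\leq2^{(s+1)q}q!/2$ for $q\geq2$. Let $H=\sum_{j\in\J}H_j\varphi_j$ be independent of batch $l$. Applying (I2) to $(w(\x)y-h(\x))H(\x)$, conditionally on $H$, gives
\begin{equation}\label{eq:lin}
\lambda\Big|\sum_jH_j(Y_j^l-t_j)\Big|\leq2^{s+1}\Big(\|H\|_2\sqrt{2m/n}+\|H\|_\infty\,m/n\Big).
\end{equation}
With $H=\varphi_j$ and $n\geq m$, this yields $|Y_j^l-t_j|\leq1/2$ for all $j$ and $l$. In particular, $|Y_j^0|>2$ implies $|\theta_j|\geq\frac32\lambda$. By \eqref{eq:small},
\begin{equation}\label{eq:zeta}
\lambda\hat D^{1/2}\leq\Psi,\qquad\zeta\leq4\Psi.
\end{equation}
If $\hat D>n/m$, then $\hat\eta\geq\lambda\hat D^{1/2}>2^s$. The round returns $(h,2^s)$, and $2^s\leq\Psi$, so the claim holds. From now on, $\hat D\leq n/m$.

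\emph{Step 2: $\hat g$ is uniformly close to $g_\lambda$.} Put $\Delta_j=t_j-Y_j^0$. We have the telescoping identity
\[
\prod_{l=1}^q(Y_j^l-Y_j^0)=\Delta_j^q+\sum_{l=1}^q(Y_j^l-t_j)\,\Delta_j^{q-l}\prod_{l'=1}^{l-1}(Y_j^{l'}-Y_j^0).
\]
Insert it into \eqref{eq:ghat}. The terms $\Delta_j^q$ form the Taylor polynomial of $T$ around $Y_j^0$, evaluated at $t_j$. It differs from $T(t_j)$ by at most $1/(m+1)!$. Since $\sqrt2\,|\J|\leq(m+1)!$, it follows that
\[
\Big\|\hat g-g_\lambda-\sum_{l=1}^mZ_l\Big\|_\infty\leq\lambda,\qquad Z_l=\lambda\sum_{j\in\J}\alpha_j^l(Y_j^l-t_j)\varphi_j,
\]
where
\[
\alpha_j^l=\sum_{q=l}^m\frac{T^{(q)}(Y_j^0)}{q!}\Delta_j^{q-l}\prod_{l'=1}^{l-1}(Y_j^{l'}-Y_j^0).
\]
The weights $\alpha_j^l$ depend only on the batches $0,\ldots,l-1$. They vanish unless $|Y_j^0|>2$. As $|\Delta_j|\leq1/2$ and $|Y_j^{l'}-Y_j^0|\leq1$, they satisfy $|\alpha_j^l|\leq\bar\alpha_l:=4/(3\,l!)$.

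For each $\x\in\mathbb G$, apply \eqref{eq:lin} with $H_j=\alpha_j^l\varphi_j(\x)$. Here $\|H\|_2\leq\bar\alpha_l(2\hat D)^{1/2}$ and $\|H\|_\infty\leq2\bar\alpha_l\hat D$. Since $\hat Dm/n\leq1$,
\[
|Z_l(\x)|\leq8\cdot2^s\bar\alpha_l(\hat Dm/n)^{1/2}=\tfrac23\bar\alpha_l\lambda\hat D^{1/2}.
\]
Also $\|Z_l\|_2\leq\frac12\bar\alpha_l\lambda\hat D^{1/2}$. By \eqref{eq:grid} and $\frac76\sum_l\bar\alpha_l<3$, we conclude that $\|\hat g-g_\lambda\|_\infty\leq\zeta$. By \eqref{eq:flat}, \eqref{eq:small}, \eqref{eq:zeta} and $\lambda\leq\zeta$, the residual $u=g-\hat g$ therefore satisfies
\begin{equation}\label{eq:u}
\|u\|_\infty\leq\kappa(\|u\|_2+3\zeta),\qquad\|u\|_2\leq6\Psi.
\end{equation}

\emph{Step 3: validation.} The validation data are independent of $u$. Let $V=n_v^{-1}\sum_iu(\z_i)^2$. By (I2) with $\alpha=\|u\|_2\|u\|_\infty$ and $\beta=\|u\|_\infty^2$, followed by \eqref{eq:u} and \eqref{eq:sizes},
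\begin{equation}\label{eq:V}
\big|V-\|u\|_2^2\big|\leq\tfrac14\|u\|_2^2+3\|u\|_\infty^2\frac m{n_v}\leq\tfrac12\|u\|_2^2+\tfrac94\zeta^2.
\end{equation}
Let $\bar\epsilon_i\sim\mathcal N(0,1/r)$ be the averaged noise at $\z_i$. Then
\[
\hat V-V=\frac2{n_v}\sum_iu(\z_i)w(\z_i)\bar\epsilon_i+\frac1{n_v}\sum_iw(\z_i)^2\Big(\bar\epsilon_i^2-\frac1r\Big).
\]
Given the sites, the first term is Gaussian with variance at most $4V/(n_vr)$. By (I1), its modulus is at most $V/2+4m/(n_vr)$. The second term is bounded by (I3). As $n_v\geq36m$, we get
\begin{equation}\label{eq:Vhat}
|\hat V-V|\leq V/2+\xi.
\end{equation}
From \eqref{eq:V} and \eqref{eq:Vhat}, $\|u\|_2^2\leq4(\hat V+\xi)+\frac92\zeta^2$. Inserting this into \eqref{eq:u} and comparing with \eqref{eq:cert} gives $\|u\|_\infty\leq\hat\eta$. In the other direction,
\[
\hat V+\xi\leq\tfrac94\|u\|_2^2+\tfrac{27}8\zeta^2+2\xi\leq135\Psi^2+2\xi,
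\]
so $\hat\eta\leq50\kappa(\Psi+\sqrt\xi)$. Both possible outputs thus carry a correct bound, and $\eta'\leq\hat\eta$.
\end{proof}

\subsection{Error Bound and Asymptotic Behavior}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:flat} to every box and to each of the deterministic thresholds $\lambda_0,\ldots,\lambda_{m-1}$. Apply Lemma~\ref{lem:round} to each executed round, conditionally on $f$ and the data of earlier rounds. Its hypothesis on $h$ holds in the first round on $\mathcal E$, because $\|g\|_\infty\leq\ee^\Lambda\leq2^{m-1}$. It holds in later rounds by the continuation rule. The total failure probability is at most
\[
\delta/2+2m(2m)^d\ee^{-10\Lambda}\leq\delta.
\]
We work outside this event.

On each core, $g=f$, so the result for that box has error at most $\eta'$. Convex combinations preserve this bound on $\X_0$. Moving from a point of $\X$ to the nearest point of $\X_0$ changes $f$ by at most $\ee^\Lambda(\sqrt d\,2^{-m})^{1/4}\leq\ee^{-\Lambda}$. Hence $\|f-\hat f\|_\infty\leq\eta$.

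To bound $\eta$, fix a box and let $s$ be its last round. Either $s=0$ or $2^s<2\eta'$. In both cases $4^s\leq4(1+\eta'^2)$, so
\[
\lambda_s^2\leq\frac{Cm^{d+3}(1+\eta'^2)}N,\qquad\xi\leq\frac{Cm^{(d+2)/2}}{\sqrt{Nr}}.
\]
Lemma~\ref{lem:round} gives $\eta'^2\leq C\kappa^4\big(v+m\lambda_s^2(D+1)\big)+C\kappa^2\xi$. We have $\kappa^4m^{d+4}\leq CR^{2d}\Lambda^{3d+6}$ and $\kappa^2m^{(d+2)/2}\leq CR^d\Lambda^{2d+3}$. For large $C_d$, it follows that
\begin{equation}\label{eq:self}
100\,\eta'^2\leq L^2\Big(v+(1+\eta'^2)\frac{D+1}N\Big)+\frac L{\sqrt{Nr}}.
\end{equation}
Both cases in the definition of $N'$ give $D\leq2N/L^2$. Thus $L^2(D+1)/N\leq3$, and the term in $\eta'^2$ on the right of \eqref{eq:self} can be moved to the left. For the remaining term we use $D\leq2Nv$. This gives $97\eta'^2\leq L^2(3v+1/N)+L/\sqrt{Nr}$, and hence
\[
\eta\leq\frac L4\sqrt v+\frac L{2\sqrt N}+\frac{\sqrt L}{4(Nr)^{1/4}}.
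\]
Since $r\leq N$, this implies \eqref{eq:main}. If $r=\lfloor N/L\rfloor$, then $r\geq N/(2L)$ and the last term is at most $L/(2\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
With the given parameters, $L\leq C\log^{3d+3}N$. The hypotheses of Theorem~\ref{th:main} hold for large $N$. Let $\ell=\lfloor N^{1/(d+1)}\rfloor$, divide $\X$ into $\ell^d$ equal cubes, and measure each center $\ell$ times. Predicting $f(\x)$ by the average measurement in its cube has mean square error at most $(B_0^2\sqrt d+1)/\ell$. Hence $\sigma_N^*=\mathcal O(N^{-1/(2d+2)})$, and $N'=N$ for large $N$. Lemma~\ref{lem:rank} gives $N^{-1/2}\leq\sqrt2\,\sigma_N^*$ for large $N$. Thus $\|f-\hat f_N\|_\infty\leq\eta_N\leq3L\sigma_N^*$ except with probability $N^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proofs for the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
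The spacing of the grid is at least $N^{-1/d}\geq N^{-1/2}$, so only the terms $i=i'$ contribute to $\Pi$.

The other two designs have independent sites. The expected number of measurements per unit volume at $\x$ is at most $N/a(\x)$. For uniform inputs this is clear. For the design of Theorem~\ref{th:main}, all boxes receive equally many measurements, so this number is at most
\[
N\prod_{i=1}^d\frac1{2m}\Big(\frac2{x_i}+\frac2{1-x_i}\Big)=\Big(\frac4m\Big)^d\frac N{a(\x)}.
\]
Pairs of measurements at the same site contribute at most $Nr$ to $\Pi$. With $\rho=(Nr)^{-1/2}$, the other pairs contribute at most $N^2(2\rho)^d\leq2^dN/r$ in expectation, since $d\geq2$.
\end{proof}

Both lower bounds add an undetectable component to the kernel.

\begin{lemma}\label{lem:test}
Let $\tilde k$ be a kernel with $\tilde k(\x_0,\x_0)=1$. Let $\tilde{\bm K}$ be its Gram matrix on the design, and $\tilde{\bm k}$ its kernel vector at $\x_0$. Suppose that $b>0$ satisfies
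\[
E\Big[\min\big\{\tfrac14b^2\tr(\tilde{\bm K}^2),\ \tfrac12b\tr\tilde{\bm K}\big\}\Big]\leq\tfrac1{200},\qquad E\big[b\|\tilde{\bm k}\|^2\big]\leq\tfrac1{200}.
\]
If $(\hat f,\eta)$ is valid for the kernel $k+b\tilde k$, then $P(\eta\leq\sqrt b/20)\leq\delta+1/8$ under the kernel $k$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ refer to $k$ and $k+b\tilde k$. Given the design, the outputs have covariance matrices $\bm\Sigma\succeq\bm I$ and $\bm\Sigma+b\tilde{\bm K}$. Let $\tau_i\geq0$ be the eigenvalues of $b\bm\Sigma^{-1/2}\tilde{\bm K}\bm\Sigma^{-1/2}$. The Kullback--Leibler divergence of the second law from the first is
\[
\tfrac12\sum_i\big(\tau_i-\log(1+\tau_i)\big)\leq\min\big\{\tfrac14b^2\tr(\tilde{\bm K}^2),\ \tfrac12b\tr\tilde{\bm K}\big\}.
\]
Averaging over the design and using Pinsker's inequality, the two laws of the data differ by at most $1/20$ in total variation.

The posterior variance is the smallest mean square error of a linear predictor, so adding a kernel cannot decrease it. Under $P'$, its value at $\x_0$ is thus at least that for the kernel $b\tilde k$ alone. By \eqref{eq:var}, this is at least $b-b^2\|\tilde{\bm k}\|^2$, which is at least $b/2$ except with probability $1/100$. A Gaussian variable with variance at least $b/2$ falls into a given interval of length $\sqrt b/10$ with probability less than $0.06$. Therefore $P'(\eta\leq\sqrt b/20)\leq\delta+0.07$. Adding the total variation distance proves the claim.
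\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For every realization of the design, some point has posterior standard deviation at least $\sigma_N^*$. If $\sigma_N^*>0$, the value of $f$ there falls into a data-dependent interval of length $\sigma_N^*/4$ with probability less than $1/8$. Validity for $k$ therefore gives $P(\eta<\sigma_N^*/8)\leq\delta+1/8$.

For the second term, let $\rho=(Nr)^{-1/2}$, let $\x_0$ be the center of $\X$, and put
\[
\tilde k(\x,\x')=a(\x)a(\x')\prod_{i=1}^d\Big(1-\frac{|x_i-x_i'|}\rho\Big)_+,\qquad b=c'\rho.
\]
This is a product of kernels. The triangular factor is invariant under joint shifts of $\x$ and $\x'$, and has Lipschitz constant at most $\sqrt d/\rho$ in each argument. The function $a$ is a fixed polynomial. Hence $b\tilde k$ satisfies \eqref{eq:K1} and \eqref{eq:K2} with $R=1$ and with $Cc'$ in place of $B^2$, where $C$ depends only on $d$. These conditions are subadditive in the kernel, and $B\geq1$. For small $c'$ we thus have $k+b\tilde k\in\K(B,R)$.

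Clearly $\tr(\tilde{\bm K}^2)\leq\Pi$. Split the open cube of radius $\rho$ around $\x_0$ into $2^d$ orthants. Two inputs in the same orthant are less than $\rho$ apart in the maximum norm, so the Cauchy--Schwarz inequality gives $\|\tilde{\bm k}\|^2\leq(2^d\Pi)^{1/2}$. Since the design is $r$-spread,
\[
E\big[\tfrac14b^2\tr(\tilde{\bm K}^2)\big]\leq2^{d-1}c'^2,\qquad E\big[b\|\tilde{\bm k}\|^2\big]\leq2^{d+1/2}c'.
\]
For small $c'$, Lemma~\ref{lem:test} gives $P\big(\eta\leq\sqrt{c'}(Nr)^{-1/4}/20\big)\leq\delta+1/8$. Both lower thresholds are deterministic. Using the larger one proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $\rho=1/\lceil N^{1/(d+1)}\rceil$ and divide $\X$ into cubes of edge length $\rho$. The interior of one of them contains at most $N\rho^d\leq1/\rho$ inputs in expectation. Let $\x_0$ be its center, and put
\[
\phi(\x)=\big(1-2\|\x-\x_0\|_\infty/\rho\big)_+,\qquad\tilde k(\x,\x')=\phi(\x)\phi(\x'),\qquad b=\rho/200.
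\]
As $0\leq\phi\leq1$, we have $b(\phi(\x)-\phi(\x'))^2\leq b|\phi(\x)-\phi(\x')|\leq\|\x-\x'\|/100$. Hence $k+b\tilde k\in\K(B,\infty)$. Moreover, $\tr\tilde{\bm K}=\|\tilde{\bm k}\|^2=\sum_i\phi(\x^{(i)})^2$ has expectation at most $1/\rho$. Lemma~\ref{lem:test} applies, and $\rho\geq\frac12N^{-1/(d+1)}$ gives the claim.
\end{proof}

\section{Proof for Tracking Control}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
We work on the event $\|f-\hat f\|_\infty\leq\eta$. Both inequalities in \eqref{eq:anymodel} follow from the triangle inequality. The right side of \eqref{eq:err} is continuous, so solutions exist and can be continued as long as they remain in the interior of $\X$. Up to the first time at which a solution reaches the boundary, variation of constants gives $\|\bm e(t)\|\leq\bar e(t)$. If this time were finite, the inequality would hold there by continuity and place the state in the interior, a contradiction.
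\end{proof}

\end{document}
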